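# On the solution uniqueness characterization by series of dual certificates in gauge recovery

Claude

*Autonomous unpublished manuscript*

J.Ch. Gilbert characterized the uniqueness of a minimizer of a polyhedral gauge under affine constraints, in finite dimension, by a strictly complementary dual vector and an injectivity condition. This paper shows that a characterization of the same form holds without polyhedrality and without finite dimension, once the dual vector is replaced by a sequence of dual feasible vectors with summable duality gaps. The space is the dual of a separable Banach space, the constraint operator is weak\*-to-weak continuous, and the unit ball of the gauge is weak\* closed and bounded modulo a finite dimensional subspace. No Lagrange multiplier is assumed to exist. The result covers the elements of $\ell_1$ with arbitrary support, the Radon measures on a compact metric space, and every closed gauge in finite dimension. We also determine the points at which the original condition remains valid for all such operators. Counter-examples show why sequences and the continuity assumption are needed.

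**Keywords:** basis pursuit - dual certificate - gauge recovery - Radon measure - solution uniqueness - strict complementarity.

**AMS MSC 2020:** 46N10, 90C25, 90C46, 90C48.

**Table of contents**

1. Introduction
2. Convex analysis tools
3. Gauge recovery
4. Recovery with a single dual vector
5. Limits of the characterization
6. Conclusion

## 1 Introduction

In [13; 2017], J.Ch. Gilbert gave necessary and sufficient conditions (NSCs) for a feasible point $\bar x$ to be the only solution to

$$(P_f)\qquad \begin{cases}\inf f(x)\\ Ax=b,\end{cases}$$

when $f$ is a polyhedral gauge on a Euclidean space and $A$ is linear. They can be condensed into

$$0\in\operatorname{int}\big(\partial f(\bar x)+\mathcal R(A^*)\big).\tag{1.1}$$

For the $\ell_1$ norm, they are the conditions of Zhang, Yin, and Cheng [24; 2015]. With $I$ the support of $\bar x$ and $\bar s:=\operatorname{sign}(\bar x_I)$, these read

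$$\exists\,\bar y:\quad (A^*\bar y)_I=\bar s\ \text{ and }\ |(A^*\bar y)_i|<1\ \text{ for } i\notin I,\tag{1.2a}$$

$$A\text{ is injective on the vectors supported in } I.\tag{1.2b}$$

Both hypotheses of [13] matter. Condition (1.1) is not necessary for the Euclidean norm. In the sequence space $\ell_1$, with $\mathcal R(A^*)\subset c_0$, condition (1.2a) never holds for an infinite support (see also [5; 2013]). In that space, uniqueness is not even determined by the signs of $\bar x$ (example 3.7).

Several authors have relaxed the first hypothesis while staying in finite dimension. Mousavi and Shen [20; 2019] treat piecewise affine functions with additional losses and constraints. Hoheisel and Paquette [18; 2022] study the nuclear norm. He, Kan, and Song [17; 2023] consider closed gauges under a qualification condition. Fadili, Nghia, and Phan [10; 2024] consider continuous convex functions, and Nghia, Pham, Vo, and Vu [22; 2026] composite ones. The NSCs of [17, 10, 22] start from an exact Lagrange multiplier and replace injectivity by the requirement that $\mathcal N(A)$ meet a radial cone only at zero.

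In infinite dimension, the dual results known to us concern special solutions or operators. Grasmair, Haltmeier, and Scherzer [15; 2011] relate (1.2) to the linear convergence of Tikhonov regularization toward sparse solutions. Flemming [11; 2016] obtains convergence rates by assuming conditions of this type. Flemming and Gerth [12; 2017] show that (1.2a) is automatic when $I$ is finite and $A$ is injective and weak\*-to-weak continuous. Debarre, Denoyelle, and Fageot [7; 2020] characterize uniqueness for measures observed through low frequency Fourier coefficients.

The main result of this paper, theorem 3.3, needs neither polyhedrality, nor finite dimension, nor a multiplier. It holds in the dual of a separable Banach space, when $A$ is weak\*-to-weak continuous and the unit ball of $f$ is weak\* closed and bounded modulo a finite dimensional subspace. To a sequence of dual feasible vectors $y_k$, we attach the convex cone

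$$\mathcal K:=\Big\{x:\ \sum_k\big(f(x)-\langle A^*y_k,x\rangle\big)<\infty\Big\}.\tag{1.3}$$

The theorem states that *$\bar x$ is the unique solution if and only if one of these cones contains $\bar x$ and $A$ is injective on its span*. In addition, the cone can be taken between the face generated by $\bar x$ and the weak\* closure of that face. This is the counterpart of the strict complementarity of Goldman and Tucker [14; 1956].

The ingredients have classical relatives. Sequences of approximate multipliers go back to Duffin [8; 1956]. Faces that are not exposed are usually reached by the facial reduction of Borwein and Wolkowicz [4; 1981], which Connelly and Gortler [6; 2015] used to certify uniqueness in a semidefinite problem. The series in (1.3) is closer to the representation of semicontinuous affine functions by monotone limits in Choquet theory [1]. The weights that it produces recall those of Bakan [2; 2008] for determinate moment problems. What is new here, to our knowledge, is that one series can both isolate the face and reduce uniqueness to an injectivity condition, for any gauge and operator in the above class.

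Section 3 proves the theorem and makes it explicit for sequences and measures. It also shows that, for a norm in finite dimension, the central path supplies the certificate. Section 4 identifies the points at which (1.1) itself is an NSC for all the operators considered, and recovers the conditions of [13] for countably generated gauges. Section 5 contains the counter-examples.

## 2 Convex analysis tools

### 2.1 Notation

All the spaces are real. The space $\mathbb E$ is the dual of a separable Banach space $\mathbb Y\neq\{0\}$, and $\mathbb F$ is a Banach space. We write $B$ for the closed unit ball of $\mathbb Y$ and "cl" for the weak\* closure in $\mathbb E$. For a convex set $C$, the set $\operatorname{ri}C$ is formed of the $\bar x\in C$ such that any segment $[x,\bar x]\subset C$ can be prolonged in $C$ beyond $\bar x$. This is the usual relative interior in finite dimension [23; th. 6.4].

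A *gauge* is a convex positively homogeneous function $f:\mathbb E\to[0,+\infty]$ with $f(0)=0$. Except in proposition 5.2, we assume the following.

- **(H1)** $A:\mathbb E\to\mathbb F$ is linear and bounded, and $\mathcal R(A^*)\subset\mathbb Y$. In other words, $A$ is weak\*-to-weak continuous.
- **(H2)** The unit ball $\mathcal B:=\{x:f(x)\le1\}$ of the gauge $f$ is weak\* closed and lies within a bounded distance of a finite dimensional subspace.

Assumption (H1) holds for any bounded operator when $\mathbb E$ is reflexive. Assumption (H2) holds for the norm of $\mathbb E$ and for any closed gauge in finite dimension.

We set $\mathcal X:=\{x:Ax=b\}$ and denote the solution set by $\operatorname{Sol}(P_f)$. The point $\bar x$ always belongs to $\mathcal X\cap\operatorname{dom}f$. The polar of $\mathcal B$ and the subdifferential at $\bar x$ are taken in $\mathbb Y$:

$$\mathcal B^\circ:=\{z\in\mathbb Y:\langle z,\cdot\rangle\le f\},\qquad \mathcal S(\bar x):=\{z\in\mathcal B^\circ:\langle z,\bar x\rangle=f(\bar x)\}.$$

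By the bipolar theorem, $f(x)=\sup\{\langle z,x\rangle:z\in\mathcal B^\circ\}$.

The *facial cone* of $\bar x$ is

$$\mathcal F(\bar x):=\{x\in\operatorname{dom}f:\ f(\bar x-\lambda x)+\lambda f(x)\le f(\bar x)\text{ for some }\lambda>0\}.\tag{2.1}$$

The inequality means that $(\bar x,f(\bar x))-\lambda(x,f(x))\in\operatorname{epi}f$. It follows that $\mathcal F(\bar x)$ is a convex cone containing $\bar x$ and that

$$x\in\mathcal F(\bar x)\quad\Longrightarrow\quad\mathcal F(x)\subset\mathcal F(\bar x).\tag{2.2}$$

The graph of $f$ over $\mathcal F(\bar x)$ is the smallest face of $\operatorname{epi}f$ containing $(\bar x,f(\bar x))$. This face is the intersection of $\operatorname{epi}f$ with the span of the face, and that span projects injectively into $\mathbb E$. Hence $\mathcal F(\bar x)$ is closed when it is finite dimensional.

### 2.2 Two separation results

The first lemma separates a point of a cone, by a series of functionals, from countably many compact sets that avoid its face.

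**Lemma 2.1 (separation by a series)** *Let $\mathcal C$ be a closed convex cone in a Banach space and $\bar u\in\mathcal C$. Let $Q_1,Q_2,\dots$ be weakly compact convex subsets of $\mathcal C$ such that*

$$(\bar u-\lambda Q_n)\cap\mathcal C=\emptyset\quad\text{for all } n \text{ and all }\lambda>0,$$

*and let $e\in Q_1$. Then there are continuous linear functionals $\ell_k$, nonnegative on $\mathcal C$, such that*

$$\ell_k(e)=1,\qquad \sum_k\ell_k(\bar u)<\infty,\qquad \sum_k\ell_k(u)=\infty\ \text{ for all } u\in\bigcup_nQ_n.$$

PROOF. Discard the empty sets and renumber the others so that each one occurs infinitely often. Separating $\bar u-2^{-n}Q_n$ strictly from $\mathcal C$ gives a functional $m_n$, nonnegative on $\mathcal C$, with

$$0\le m_n(\bar u)<2^{-n}\min_{Q_n}m_n.$$

Scale $m_n$ so that this minimum is $1$. Then $\sum_nm_n$ converges at $\bar u$ and diverges on every $Q_n$, in particular at $e$.

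It remains to normalize the terms. Let $\tau\in\mathbb R_+\mapsto\Lambda(\tau)$ be the piecewise affine interpolation of the partial sums $\Lambda(n):=m_1+\dots+m_n$, with $\Lambda(0)=0$. The function $\tau\mapsto\Lambda(\tau)(e)$ is continuous, nondecreasing, and unbounded. Hence there are $0=\tau_0<\tau_1<\cdots$, tending to infinity, with $\Lambda(\tau_k)(e)=k$. The functionals $\ell_k:=\Lambda(\tau_k)-\Lambda(\tau_{k-1})$ are nonnegative on $\mathcal C$, take the value $1$ at $e$, and satisfy $\sum_k\ell_k=\sum_nm_n$ on $\mathcal C$. □

The second lemma is only used in section 4. Call a closed convex set $S\subset\mathbb Y$ *thick* if $S+V$ has an interior point for some finite dimensional subspace $V$. Such sets and their separation properties are studied in [3] under the name of compactly epi-Lipschitzian sets. A proof of the property we need is included for completeness.

**Lemma 2.2 (separation of a thick set)** *Let $W\subset\mathbb Y$ be a convex set containing a thick set $S$. If $0\notin\operatorname{int}W$, some nonzero $h\in\mathbb E$ is nonpositive on $W$.*

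PROOF. Suppose that there is no such $h$, so that the convex cone $P:=\mathbb R_+W$ is dense. Let $B_V:=B\cap V$. By Baire's theorem, one of the closed sets $S+nB_V$ has an interior point. After enlarging $V$ and $n$, we may assume that $V\ne\{0\}$ and that $\rho B\subset S+nB_V$ for some $\rho>0$.

Given $v\in V$ and $\varepsilon>0$, take $p\in P$ with $v-p\in\varepsilon\rho B\subset\varepsilon S+\varepsilon nB_V$. Then $v$ is within $\varepsilon n$ of $P\cap V$. The convex set $P\cap V$ is thus dense in $V$, hence equal to $V$. Therefore $\delta B_V\subset W$ for some $\delta>0$. With $\theta:=\delta/(n+\delta)$, we obtain

$$\theta\rho B\subset\theta S+(1-\theta)\delta B_V\subset W,$$

so that $0\in\operatorname{int}W$. □

## 3 Gauge recovery

### 3.1 Complementary sequences

A vector $y\in\mathbb F^*$ is *dual feasible* if $A^*y\in\mathcal B^\circ$. Its *gap function*

$$g_y(x):=f(x)-\langle A^*y,x\rangle$$

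is then a gauge, and

$$g_y(x)=g_y(\bar x)+f(x)-f(\bar x)\quad\text{for all } x\in\mathcal X.\tag{3.1}$$

To a sequence $\mathbf y=(y_k)_{k\ge1}$ of dual feasible vectors, we attach the convex cone

$$\mathcal K(\mathbf y):=\Big\{x\in\mathbb E:\ \sum_kg_{y_k}(x)<\infty\Big\}.$$

We say that $\mathbf y$ is *complementary at $\bar x$* if $\bar x\in\mathcal K(\mathbf y)$. The inequality in (2.1) gives $\lambda g_y(x)\le g_y(\bar x)$, so that such a sequence satisfies

$$\mathcal F(\bar x)\subset\mathcal K(\mathbf y).\tag{3.2}$$

A complementary sequence is *strictly complementary* if $\mathcal K(\mathbf y)\subset\operatorname{cl}\mathcal F(\bar x)$. When $\mathcal F(\bar x)$ is finite dimensional, this means $\mathcal K(\mathbf y)=\mathcal F(\bar x)$.

The sequences are constructed under the condition

$$\mathcal N(A)\cap f^{-1}(0)=\{0\}.\tag{3.3}$$

By the subadditivity of $f$, this condition holds whenever $\bar x$ is the unique solution.

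When $\bar x$ is a solution, let us call a pair $(x,r)\in\operatorname{epi}f$ *usable* if there are $\lambda>0$ and $x''\in\mathbb E$ such that

$$A(\lambda x+x'')=b\quad\text{and}\quad\lambda r+f(x'')\le f(\bar x).\tag{3.4}$$

In that case $x_1:=\lambda x+x''$ is a solution and $x\in\mathcal F(x_1)$.

**Lemma 3.1 (exclusion of compact sets)** *Assume (3.3) and $\bar x\in\operatorname{Sol}(P_f)$. Let $\{R_n\}$ be a countable family of weak\* compact convex subsets of $\operatorname{epi}f$ containing no usable pair. Then there is a sequence $\mathbf y$, complementary at $\bar x$, such that $x\notin\mathcal K(\mathbf y)$ whenever $(x,f(x))\in\bigcup_nR_n$.*

PROOF. We first show that the convex cone

$$\mathcal C:=\{(Ax,r):(x,r)\in\operatorname{epi}f\}\subset\mathbb F\times\mathbb R$$

is closed. Let $(Ax_j,r_j)\to(b',r)$ with $f(x_j)\le r_j$. Suppose that $\|x_j\|\to\infty$ along a subsequence. The unit vectors $h_j:=x_j/\|x_j\|$ then satisfy $f(h_j)\to0$ and $Ah_j\to0$. By (H2), their distance to a fixed finite dimensional subspace tends to zero. They therefore have a norm cluster point, which is a unit vector of $\mathcal N(A)\cap f^{-1}(0)$, in contradiction with (3.3). Hence $\{x_j\}$ is bounded and has a weak\* cluster point $x$. By (H1) and (H2), $Ax=b'$ and $f(x)\le r$.

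Now set $\bar u:=(b,f(\bar x))$ and $e:=(0,1)$. A pair $(x,r)\in\operatorname{epi}f$ is usable exactly when $\bar u-\lambda(Ax,r)\in\mathcal C$ for some $\lambda>0$. The pair $(0,1)$ is not usable, by the optimality of $\bar x$. The images of the $R_n$ in $\mathcal C$ are convex, and they are weakly compact by (H1).

Apply lemma 2.1 to $\{e\}$ and these images. Since $\ell_k(e)=1$, one can write $\ell_k(b',r)=r-\langle y_k,b'\rangle$. The nonnegativity of $\ell_k$ on $\mathcal C$ is the dual feasibility of $y_k$. The conclusion follows from $\ell_k(Ax,f(x))=g_{y_k}(x)$. □

The lemma will be applied to subsets of the weak\* compact convex sets

$$E_n:=\{(x,r)\in\operatorname{epi}f:\ \|x\|\le n,\ r\le n\}.$$

### 3.2 Existence

The next result is the counterpart of [13; prop. 4.2].

**Proposition 3.2 (solution existence)** *Assume (H1), (H2), and (3.3). Then*

1) *a complementary sequence exists at $\bar x$ if and only if $\bar x\in\operatorname{Sol}(P_f)$;*
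2) *a strictly complementary sequence exists at $\bar x$ if and only if*

$$\bar x\in\operatorname{Sol}(P_f)\quad\text{and}\quad\mathcal F(x)\subset\operatorname{cl}\mathcal F(\bar x)\ \text{ for all } x\in\operatorname{Sol}(P_f);\tag{3.5}$$

3) *when $\mathcal F(\bar x)$ is finite dimensional, (3.5) is equivalent to $\bar x\in\operatorname{ri}\operatorname{Sol}(P_f)$.*

PROOF. 1) If $\mathbf y$ is complementary, then $g_{y_k}(\bar x)\to0$. Since $g_{y_k}\ge0$, (3.1) gives $f\ge f(\bar x)$ on $\mathcal X$. The converse is lemma 3.1 with an empty family.

2) [⇒] The point $\bar x$ is a solution by point 1. By (3.1), the sequence is complementary at every solution $x$. Hence $\mathcal F(x)\subset\mathcal K(\mathbf y)\subset\operatorname{cl}\mathcal F(\bar x)$ by (3.2).

[⇐] Let $\{z_p\}$ be a dense sequence in the set of the $z\in\mathbb Y$ that are nonpositive on $\mathcal F(\bar x)$. Define

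$$R_{p,n}:=\{(x,r)\in E_n:\ \langle z_p,x\rangle\ge1/n\}.\tag{3.6}$$

If $(x,r)$ is usable, then $x\in\mathcal F(x_1)$ for a solution $x_1$, so that $\langle z_p,x\rangle\le0$ by (3.5). The sets (3.6) thus contain no usable pair.

If $x\in\operatorname{dom}f$ is not in $\operatorname{cl}\mathcal F(\bar x)$, separation and density give $\langle z_p,x\rangle>0$ for some $p$. Then $(x,f(x))\in R_{p,n}$ for large $n$. The sequence provided by lemma 3.1 is therefore strictly complementary.

3) The cone $\mathcal F(\bar x)$ is now closed, so that (2.2) reduces (3.5) to $\bar x\in\operatorname{Sol}(P_f)\subset\mathcal F(\bar x)$. One may take $\lambda<1$ in (2.1). For two solutions $x$ and $\bar x$, the inequality in (2.1) then says that $(\bar x-\lambda x)/(1-\lambda)$ is a solution. This is the prolongation property defining the relative interior. □

### 3.3 Existence and uniqueness

Strict complementarity only places $\mathcal K(\mathbf y)$ inside the closure of $\mathcal F(\bar x)$, and uniqueness says nothing directly about the injectivity of $A$ on that closure. A second family of compact sets is used to exclude from $\mathcal K(\mathbf y)$ all the points that are not uniquely recovered.

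**Theorem 3.3 (solution existence and uniqueness)** *Let $\mathbb E$ be the dual of a separable Banach space, assume (H1) and (H2), and let $\bar x\in\mathcal X\cap\operatorname{dom}f$. The following conditions are equivalent:*

- *(i) $\operatorname{Sol}(P_f)=\{\bar x\}$;*
- *(ii) there is a strictly complementary sequence $\mathbf y$ at $\bar x$ such that*

$$\mathcal N(A)\cap\operatorname{span}\mathcal K(\mathbf y)=\{0\};\tag{3.7}$$

- *(iii) there is a complementary sequence $\mathbf y$ at $\bar x$ satisfying (3.7).*

*In particular, when $\mathcal F(\bar x)$ is finite dimensional, $\bar x$ is the unique solution if and only if*

$$\mathcal K(\mathbf y)=\mathcal F(\bar x)\ \text{ for some dual feasible sequence }\mathbf y,\tag{3.8a}$$

$$\mathcal N(A)\cap\operatorname{span}\mathcal F(\bar x)=\{0\}.\tag{3.8b}$$

PROOF. The span of the convex cone $\mathcal K(\mathbf y)$ is $\mathcal K(\mathbf y)-\mathcal K(\mathbf y)$. Hence (3.7) means that $A$ is injective on $\mathcal K(\mathbf y)$.

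[(i) ⇒ (ii)] Uniqueness implies (3.3) and (3.5). Let $\{\varphi_p\}$ be a dense sequence in $\mathbb Y$. Denote by $R'_{p,n}$ the set of the $(x,r)\in E_n$ for which there is an $x'\in\mathbb E$ with

$$(x',r)\in E_n,\qquad Ax'=Ax,\qquad\langle\varphi_p,x-x'\rangle\ge1/n.$$

The triples $(x,x',r)$ satisfying these constraints form a weak\* compact convex set, since $\mathcal N(A)$ is weak\* closed. Its projection $R'_{p,n}$ is therefore weak\* compact and convex.

The set $R'_{p,n}$ contains no usable pair. Otherwise, with $\lambda$ and $x''$ given by (3.4), the two distinct points $\lambda x+x''$ and $\lambda x'+x''$ would be feasible, with a gauge at most $\lambda r+f(x'')\le f(\bar x)$. This contradicts (i).

Apply lemma 3.1 to the sets $R'_{p,n}$ together with the sets (3.6). As in proposition 3.2, the resulting sequence $\mathbf y$ is strictly complementary.

Suppose that $x\ne x'$ are in $\mathcal K(\mathbf y)$ and that $Ax=Ax'$. Exchanging the two points if necessary, we have $f(x')\le f(x)<\infty$. Choose $p$ with $\langle\varphi_p,x-x'\rangle>0$. Then $(x,f(x))\in R'_{p,n}$ for large $n$, so that $x\notin\mathcal K(\mathbf y)$. This contradiction proves (3.7).

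[(ii) ⇒ (iii)] This is immediate.

[(iii) ⇒ (i)] Let $x\in\mathcal X$ satisfy $f(x)\le f(\bar x)$. By (3.1), $x\in\mathcal K(\mathbf y)$. Since $Ax=A\bar x$, condition (3.7) gives $x=\bar x$. □

**Remarks 3.4**

1) For a constant sequence $y_k=\bar y$, the cone is $\{x:f(x)=\langle A^*\bar y,x\rangle\}$. For the $\ell_1$ norm, (3.8a) and (3.8b) then become (1.2a) and (1.2b). By proposition 3.2, (3.8a) keeps the meaning found in [13] for (1.2a): under (3.3), it says that $\bar x\in\operatorname{ri}\operatorname{Sol}(P_f)$.

2) A sequence satisfying (3.7) certifies every point of $\mathcal K(\mathbf y)$. Each such point $x$ is the unique solution for the right-hand side $Ax$.

3) A weak\* closed gauge that violates the boundedness requirement in (H2) can be handled after a modification. If $f(\bar x)>0$, replace $f$ by $\max(f,\delta\|\cdot\|)$, where $\delta>0$ and $\delta\|\bar x\|<f(\bar x)$. The new gauge satisfies (H2). The two gauges take the same value at $\bar x$, and their sublevel sets at this value coincide near $\bar x$. By convexity, the uniqueness of $\bar x$ is unaffected. If $f(\bar x)=0$, first pass to the gauge $f(x)+|s|$ on $\mathbb E\times\mathbb R$, with the additional constraint $s=1$.

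### 3.4 $\ell_1$ norm and measure recovery

**Proposition 3.5 (uniqueness in $\ell_1$)** *Let $f$ be the norm of $\ell_1=c_0^*$ and assume $\mathcal R(A^*)\subset c_0$. Let $I$ be the support of $\bar x$, finite or not, and $\bar s:=\operatorname{sign}(\bar x_I)$. Then $\operatorname{Sol}(P_f)=\{\bar x\}$ if and only if there are $y_k\in\mathbb F^*$ with $\|A^*y_k\|_\infty\le1$ such that, with the weights $w_i:=\sum_k\big(1-\bar s_i(A^*y_k)_i\big)$ for $i\in I$,*

$$\sum_{i\in I}w_i|\bar x_i|<\infty\quad\text{and}\quad\sum_k\big(1\pm(A^*y_k)_i\big)=\infty\ \text{ for } i\notin I\text{ and both signs},\tag{3.9a}$$

$$A\text{ is injective on }\Big\{h\in\ell_1:\ h_{I^c}=0,\ \sum_{i\in I}w_i|h_i|<\infty\Big\}.\tag{3.9b}$$

PROOF. The inequality in (2.1) holds exactly when each $\lambda x_i$ lies between $0$ and $\bar x_i$. Hence $\operatorname{cl}\mathcal F(\bar x)$ is formed of the $x$ with $x_{I^c}=0$ and $\bar s_ix_i\ge0$ on $I$.

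Set $w_i^\pm:=\sum_k(1\mp(A^*y_k)_i)$, so that $w_i^++w_i^-=\infty$. Exchanging the sums of nonnegative terms gives, with $0\cdot\infty=0$,

$$\sum_kg_{y_k}(x)=\sum_i\big(w_i^+x_i^++w_i^-x_i^-\big).$$

Therefore (3.9a) expresses strict complementarity. When it holds, the space in (3.9b) is the span of $\mathcal K(\mathbf y)$. Theorem 3.3 concludes. □

If $I$ is infinite, the series $\sum_{i\in I}(1+w_i)|\bar x_i|$ remains convergent when its terms are multiplied by suitable positive numbers $\rho_i\to\infty$. By remark 3.4(2), the vector $(\rho_i\bar x_i)$ is then uniquely recovered as well. A uniquely recovered vector with infinite support can thus always be replaced by one with the same signs and a strictly slower decay.

For measures, a single function interpolating the signs and of modulus less than one elsewhere is the usual sufficient certificate [9]. The necessary and sufficient version is the following.

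**Proposition 3.6 (uniqueness of a discrete measure)** *Let $\Omega$ be a compact metric space, $f$ the total variation norm on $C(\Omega)^*$, and assume $\mathcal R(A^*)\subset C(\Omega)$. Let $\bar x=\sum_{i=1}^p\alpha_is_i\delta_{t_i}$, with $\alpha_i>0$, $s_i=\pm1$, and distinct $t_i$. Then $\operatorname{Sol}(P_f)=\{\bar x\}$ if and only if the $A\delta_{t_i}$ are linearly independent and there are $\eta_k\in\mathcal R(A^*)$ with $\|\eta_k\|_\infty\le1$ such that, for $t\in\Omega$ and $s=\pm1$,*

$$\sum_k\big(1-s\,\eta_k(t)\big)<\infty\quad\Longleftrightarrow\quad(t,s)\in\{(t_1,s_1),\dots,(t_p,s_p)\}.$$

PROOF. Here $\mathcal F(\bar x)$ is the cone generated by the $s_i\delta_{t_i}$. Denote the displayed series by $w^s(t)$. By monotone convergence, the series of gaps at a measure $x$ equals $\int w^+dx^++\int w^-dx^-$. The two stated conditions are therefore (3.8b) and (3.8a). □

**Example 3.7 (the signs do not decide)** Define $A:\ell_1\to\ell_2$ by $(Ax)_j:=x_j+2^{1-j}x_1$ for $j\ge2$. Its null space is spanned by $h=(1,-\frac12,-\frac14,\dots)$, whose entries add up to zero. Let

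$$\bar x_1=0,\qquad\bar x_j=2^{1-j}\theta_j\ \text{ with } 0<\theta_j\le1\quad(j\ge2).$$

All these vectors have the same signs, and (1.2b) holds. One has $\|\bar x+th\|_1\ge\|\bar x\|_1$, with equality exactly when $\bar x+th\ge0$, that is, when $0\le t\le\inf_j\theta_j$. Hence $\bar x$ is the unique solution if and only if $\inf_j\theta_j=0$.

In that case, a certificate can be written down. For $n\ge2$, let $y^{(n)}$ be the indicator vector of $\{2,\dots,2n\}\setminus\{n\}$. It is dual feasible, and

$$0\le(A^*y^{(n)})_1\le1-2^{1-n},\qquad g_{y^{(n)}}(\bar x)\le2^{1-n}(\theta_n+2^{-n}).$$

Choose an infinite set of integers $n$ along which $\sum\theta_n<\infty$, and list each corresponding $y^{(n)}$ exactly $2^{n-1}$ times. The resulting sequence satisfies (3.9). □

### 3.5 Implementation issues

In [13], the certificate is computed by an interior point method. This remains possible for any norm in finite dimension, provided the whole dual path is used instead of its limit. The estimates below follow those of Güler and Ye [16] in linear optimization.

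Let $\Phi$ be a $\nu$-logarithmically homogeneous self-concordant barrier of $\operatorname{epi}f$. For $u\in\operatorname{int}\operatorname{epi}f$ and $v\in\operatorname{epi}f$, set $\|v\|_u:=\langle\nabla^2\Phi(u)v,v\rangle^{1/2}$. We use the following facts [21; ch. 2]:

$$\langle-\nabla\Phi(u),u\rangle=\nu,\qquad\|v\|_u\le\langle-\nabla\Phi(u),v\rangle,\qquad\|v\|_u\le1\Rightarrow u-v\in\operatorname{epi}f.\tag{3.10}$$

The central path is formed of the $u_\mu=(x_\mu,r_\mu)$ and $y_\mu$, for $\mu>0$, such that $Ax_\mu=b$ and $(-A^*y_\mu,1)=-\mu\nabla\Phi(u_\mu)$. It exists because, for a norm, the primal and dual conic problems are strictly feasible.

**Proposition 3.8 (certificate from the central path)** *Let $\mathbb E$ and $\mathbb F$ be finite dimensional, $f$ be a norm, and $\bar x$ be a cluster point of $x_\mu$ as $\mu\downarrow0$. Then $(y_{\mu_k})$ is strictly complementary at $\bar x$ for some sequence $\mu_k\to0$. Consequently, the solution is unique if and only if (3.8b) holds.*

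PROOF. By (3.10), $y_\mu$ is dual feasible, $r_\mu-\langle y_\mu,b\rangle=\nu\mu$, and for $\lambda>0$,

$$\lambda g_{y_\mu}(x)\le\mu\quad\Longrightarrow\quad u_\mu-\lambda(x,f(x))\in\operatorname{epi}f.\tag{3.11}$$

The optimal value lies between $\langle y_\mu,b\rangle$ and $r_\mu$. Thus $u_\mu$ is bounded as $\mu\downarrow0$, and its cluster points have the form $(x',f(x'))$ with $x'$ a solution. Also $g_{y_\mu}\le\nu\mu$ on $\operatorname{Sol}(P_f)$. Passing to the limit in (3.11) with $\lambda=1/\nu$ gives $\operatorname{Sol}(P_f)\subset\mathcal F(\bar x)$.

Let $R$ be a compact set disjoint from $\mathcal F(\bar x)$. We claim that $\min_Rg_{y_\mu}/\mu\to\infty$. Otherwise, a passage to the limit in (3.11) with a fixed $\lambda$ would give $x\in R$ and a solution $x'$ with $x\in\mathcal F(x')$. By (2.2), $x$ would be in $\mathcal F(\bar x)$.

Exhaust the complement of $\mathcal F(\bar x)$ by increasing compact sets $R_n$. Choose $\sigma_n\in(0,2^{-n}]$ such that $g_{y_{\sigma_n}}\ge2^n\sigma_n$ on $R_n$, and list $y_{\sigma_n}$ exactly $\lceil2^{-n}/\sigma_n\rceil$ times. The $n$th block contributes at most $2^{1-n}\nu$ to the series at $\bar x$, and at least $1$ on $R_n$. This proves (3.8a). □

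This is an asymptotic statement. No polynomial time exact test is claimed outside the polyhedral case.

## 4 Recovery with a single dual vector

### 4.1 Abstract gauge recovery

In the present setting, condition (1.1) reads

$$0\in\operatorname{int}\big(\mathcal S(\bar x)+\mathcal R(A^*)\big),\tag{4.1}$$

the interior being taken in $\mathbb Y$. The next proposition gives its exact range of validity.

**Proposition 4.1 (validity of the interior condition)** *Assume (H2) and let $\bar x\in\operatorname{dom}f$. The following properties are equivalent:*

- *(i) for every $\mathbb F$ and $A$ satisfying (H1), with $b=A\bar x$, condition (4.1) is equivalent to $\operatorname{Sol}(P_f)=\{\bar x\}$;*
- *(ii) $\mathcal S(\bar x)$ is thick and, for any $h\in\mathbb E$ that is nonpositive on $\mathcal S(\bar x)$, there is a $t\ne0$ with $f(\bar x+th)\le f(\bar x)$.*

PROOF. [(ii) ⇒ (i)] If (4.1) holds and $h\in\mathcal N(A)\setminus\{0\}$, some $z\in\mathcal S(\bar x)$ has $\langle z,h\rangle>0$. Then $f(\bar x+h)\ge\langle z,\bar x+h\rangle>f(\bar x)$.

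If (4.1) fails, lemma 2.2 gives an $h\ne0$ that is nonpositive on $\mathcal S(\bar x)+\mathcal R(A^*)$. Thus $Ah=0$ and $h$ is nonpositive on $\mathcal S(\bar x)$. By (ii), $\bar x$ is not the unique solution.

[(i) ⇒ (ii)] For a closed subspace $Z\subset\mathbb Y$, take a dense sequence $\{z_k\}$ in its unit ball and define $A_Zx:=(2^{-k}\langle z_k,x\rangle)_k\in\ell_2$. This operator satisfies (H1), its adjoint is compact, and its null space is $Z^\perp$.

For $Z=\mathbb Y$, the point $\bar x$ is the only feasible one, so that (4.1) holds. By Baire's theorem, $\mathcal S(\bar x)+K$ contains a ball $w+\rho B$ for some compact set $K$. Choose a polytope $P$ with $K\subset P+\frac\rho2B$. A comparison of support functions shows that the closed convex set $\mathcal S(\bar x)+P$ contains $w+\frac\rho2B$. Hence $\mathcal S(\bar x)$ is thick.

Let now $h$ satisfy $f(\bar x+th)>f(\bar x)$ for all $t\ne0$. For $Z=\{z:\langle z,h\rangle=0\}$, the null space is $\mathbb Rh$ and $\bar x$ is the unique solution. By (4.1), $h$ is positive somewhere on $\mathcal S(\bar x)$. □

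### 4.2 Countably generated polyhedral gauge recovery

Let $\{c_i\}_{i\in I}$ be a finite family or a weak\* null sequence in $\mathbb E$, and let $\{d_j\}_{j\in J}$ be a finite family. In this section, $f$ is the Minkowski function of

$$\mathcal B:=\operatorname{cl}\operatorname{co}\big(\{0\}\cup\{c_i:i\in I\}\big)+\operatorname{cone}\{d_j:j\in J\}.\tag{4.2}$$

It satisfies (H2). We denote all the generators by $a_l$, and set $\gamma_l:=1$ for a $c_i$ and $\gamma_l:=0$ for a $d_j$. Then $\mathcal B^\circ$ is defined by the constraints $\langle z,a_l\rangle\le\gamma_l$.

The generators are bounded. At any $z\in\mathcal B^\circ$, the set $L(z)$ of active constraints is finite, and the other slacks are bounded away from zero.

We assume below that $\mathcal S(\bar x)\ne\emptyset$. For finite $I$, this follows from linear optimization theory, so that the next statement contains the equivalence between (i) and (iii) in [13; prop. 4.10]. For the $\ell_1$ norm, the assumption means that $\bar x$ has finite support.

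**Proposition 4.2 (solution existence and uniqueness)** *Let $f$ be determined by (4.2). Assume (H1) and $\mathcal S(\bar x)\ne\emptyset$. Then $\operatorname{Sol}(P_f)=\{\bar x\}$ if and only if there is a finite index set $L_+$ such that*

$$\bar x=\textstyle\sum_{l\in L_+}\alpha_la_l\ \text{ with all }\alpha_l>0,\tag{4.3a}$$

$$\exists\,\bar y:\ \langle A^*\bar y,a_l\rangle=\gamma_l\text{ for } l\in L_+,\quad\langle A^*\bar y,a_l\rangle<\gamma_l\text{ for } l\notin L_+,\tag{4.3b}$$

$$\mathcal N(A)\cap M=\{0\},\ \text{ where } M:=\operatorname{span}\{a_l:l\in L_+\}.\tag{4.3c}$$

PROOF. [⇐] Since $f(\bar x)\le\sum\alpha_l\gamma_l=\langle A^*\bar y,\bar x\rangle$, the constant sequence $\bar y$ is complementary. If $w\in\mathbb Y$ is small and vanishes on $M$, then $A^*\bar y\pm w\in\mathcal B^\circ$. Hence $w$ vanishes at any $x$ with $g_{\bar y}(x)=0$. The cone of the sequence is therefore contained in $M$, and theorem 3.3 applies.

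[⇒] Choose $z_0\in\mathcal S(\bar x)$ with the fewest active constraints and set $L_+:=L(z_0)$. Considering midpoints shows that $L_+\subset L(z)$ for all $z\in\mathcal S(\bar x)$.

Let $w\in\mathbb Y$ be nonpositive on the $a_l$, $l\in L_+$. Then $z_0+tw\in\mathcal B^\circ$ for small $t>0$, so that $\langle w,\bar x\rangle\le0$. In case of equality, $z_0+tw\in\mathcal S(\bar x)$, and $w$ vanishes on $M$. It follows that $\bar x$ is in the relative interior of $\operatorname{cone}\{a_l:l\in L_+\}$, which gives (4.3a) [23; th. 11.6 and 6.6]. As a result,

$$\mathcal S(\bar x)=\{z\in\mathcal B^\circ:L(z)\supset L_+\}.$$

This set contains $z_0+w$ for all small $w$ vanishing on $M$, so it is thick.

We now check the second requirement of proposition 4.1(ii). Let $h$ be nonpositive on $\mathcal S(\bar x)$. For $z\in\mathcal B^\circ$, set

$$\delta:=f(\bar x)-\langle z,\bar x\rangle=\textstyle\sum_{l\in L_+}\alpha_l\langle z_0-z,a_l\rangle.$$

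The positive constants $C_1,C_2,C_3$ below do not depend on $z$. The terms of the sum are nonnegative, so that there is a $w\in\mathbb Y$, equal to $z_0-z$ on $M$, with $\|w\|\le C_1\delta$. The inactive slacks at $z_0$ are bounded away from zero. Hence, with $\lambda:=C_2\delta$ and $C_2$ large enough,

$$(z+w+\lambda z_0)/(1+\lambda)\in\mathcal S(\bar x).$$

This gives $\langle z,h\rangle\le-\langle w+\lambda z_0,h\rangle\le C_3\delta$, that is, $\langle z,\bar x+h/C_3\rangle\le f(\bar x)$. Taking the supremum over $z$ yields $f(\bar x+h/C_3)\le f(\bar x)$.

By proposition 4.1, condition (4.1) holds. In particular $A^*y=z+\varepsilon z_0$ for some $y$, some $z\in\mathcal S(\bar x)$, and some $\varepsilon>0$. The vector $\bar y:=y/(1+\varepsilon)$ satisfies (4.3b). Finally, any $h\in\mathcal N(A)\cap M$ is constant on $\mathcal S(\bar x)+\mathcal R(A^*)$, hence zero by (4.1). □

## 5 Limits of the characterization

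One may ask whether a finite list of dual vectors, as in facial reduction, could replace the sequence of theorem 3.3. Finite lists of elements of dual Banach spaces form a $\sigma$-compact space for the weak\* topologies. The next proposition therefore excludes any such criterion whose conditions on $\bar x$ and the list define a countable union of closed sets.

**Proposition 5.1 (no $\sigma$-compact family of certificates)** *For the operator of example 3.7, there is a compact set $D\subset\ell_1$ of vectors with the same signs, all satisfying (1.2b), with the following property. The set $U$ of the $\bar x\in D$ that are the unique solution for $b=A\bar x$ is not the projection of an $F_\sigma$ subset of $D\times\Omega$, whatever the $\sigma$-compact Hausdorff space $\Omega$.*

PROOF. Let $D$ be formed of the vectors of example 3.7 with $\theta_j\in[1/j,1]$. Then $U=\{\inf_j\theta_j=0\}$ is a dense $G_\delta$ subset of $D$ with a dense complement. By Baire's theorem, $U$ is not an $F_\sigma$. A projection of the stated form would be $\sigma$-compact, hence an $F_\sigma$. □

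We finally examine (H1). The second point of the next proposition shows that, without it, no criterion can take the form "some element of a Polish space satisfies a Borel condition together with the data". Indeed, such a criterion always defines an analytic set.

**Proposition 5.2 (role of the continuity assumption)**

1) *Let $f$ be the norm of a separable nonreflexive Banach space $X$ and let $\bar x\ne0$. There is an injective compact operator $A:X\to\ell_2$ for which no complementary sequence exists at $\bar x$.*
2) *There is a norm continuous family of compact operators $A_T:\ell_1\to\ell_2$, indexed by a compact metric space, such that the following set is not analytic: the set of the $T$ for which the first basis vector $e$ is the unique minimizer of $\|x\|_1$ subject to $A_Tx=A_Te$.*

PROOF. 1) Take $\xi\in X^{**}\setminus X$ with $\|\xi-\bar x\|\le\|\bar x\|/2$. The hyperplane $\ker\xi\subset X^*$ separates the points of $X$. By separability, so does some sequence $\{z_k\}$ in its unit ball. Let $Ax:=(2^{-k}\langle z_k,x\rangle)_k$. For a dual feasible $y$, the functional $A^*y$ is in the unit ball of $\ker\xi$. Hence $\langle A^*y,\bar x\rangle\le\|\bar x\|/2$, and $g_y(\bar x)\ge\|\bar x\|/2$.

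2) Let $\Gamma$ be the set of finite sequences of positive integers. A *tree* is a subset of $\Gamma$ that contains the initial segments of its elements. The trees form a compact subset of $\{0,1\}^\Gamma$. Those having an infinite branch form a complete analytic set [19; th. 27.1], so that the set of those having none is not analytic.

Index the coordinates by $\{o\}\cup\Gamma$, let $e$ be the basis vector of index $o$, and fix square summable weights $\omega_\sigma>0$. Writing $\sigma n$ for the sequence $\sigma$ followed by $n$, define

$$(A_Tx)_o:=x_o+\sum_{\sigma\in\Gamma}x_\sigma,\qquad(A_Tx)_\sigma:=\omega_\sigma\Big(x_\sigma-2\cdot\mathbf 1_T(\sigma)\sum_nx_{\sigma n}\Big).$$

The row of index $\sigma$ has a sup norm at most $2\omega_\sigma$. Hence $A_T$ is compact and depends continuously on $T$.

If $x$ is feasible and $x_\sigma\ne0$, then $\sigma\in T$ and $x_{\sigma n}\ne0$ for some $n$. Repeating the argument produces an infinite branch. When $T$ has none, $e$ is therefore the only feasible point.

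When $T$ has an infinite branch, put $2^{-k-1}$ on its node of length $k$, for $k\ge0$, and zero elsewhere. This is another feasible point of norm $1$. Uniqueness thus holds exactly for the trees without an infinite branch. □

By theorem 3.3 and point 1, the characterization holds for the norm of a separable Banach space and all bounded operators if and only if the space is reflexive.

## 6 Conclusion

Strict complementarity and injectivity characterize uniqueness well beyond polyhedral gauges, provided that the vanishing of a duality gap is replaced by the convergence of a series of gaps. In the dual of a separable Banach space, under (H1) and (H2), this gives NSCs at every feasible point of the domain of the gauge, whether or not a multiplier exists. The original condition (1.1) remains valid for all operators exactly at the points described in proposition 4.1.
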